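# Exact stability conditions for discontinuous integral control of mechanical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the gains for which the discontinuous integral controller stabilizes a double integrator in finite time under all perturbations with a given Lipschitz constant $L$. When the integrator is driven by the position alone, the loop is stable if and only if the integral gain exceeds $L$ and no non-decaying self-similar oscillation is produced by a bang-bang perturbation rate with at most one switch per half-period. In an explicit range of gains, which contains three published designs, this reduces to an inequality for a single trajectory. For the same controller we give closed-form necessary and sufficient bounds on the proportional gain, which differ by at most an absolute factor. When the integrator also uses the velocity, we give a closed-form sufficient condition. No proof is computer-assisted.

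## I. Introduction

A mechanical system with one degree of freedom can be written as
$$\ddot\theta=f(\theta,\dot\theta,t)+\rho(t)+\tau ,$$
where $f$ is known, $\tau$ is the input, and the unknown perturbation $\rho$ has Lipschitz constant $L\ge0$. Let $x=\theta-\theta_r$ be the error in tracking a smooth reference $\theta_r$, and put $\tau=u-f+\ddot\theta_r$. Then
$$\dot x=y,\qquad \dot y=u+\rho(t).\tag{1}$$

Moreno [1], following [2], studied the discontinuous integral controller
$$u=-k_1\lceil x\rfloor^{1/3}-k_2\lceil y\rfloor^{1/2}+z,\qquad \dot z=-k_3\operatorname{sign}\big(x+k_4\lceil y\rfloor^{3/2}\big),\tag{2}$$
whose control signal is continuous. The main theorem of [1] asserts that, for any $k_4$, suitable gains $k_1,k_2,k_3$ stabilize (1) in finite time. It does not say which gains are suitable.

Later work extended the construction to any relative degree [3] and developed related controllers [4], [5]. For $k_4=0$, the law (2) is also called the PID-like sliding-mode controller. Particular gains for it were selected by harmonic balance and verified with Lyapunov functions in [6]. The closest results are recent. Zapf, Moreno and Horn [7] compute exactly certified Lyapunov functions, and prove stability at a published gain set with its design perturbation bound. Two designs are certified for $L\le k_3/2$ in [8]. These certificates are sufficient conditions for the gains submitted to the computation. Apart from the known requirement $k_3>L$, we are not aware of a necessary condition for (2). An exact criterion is known for its planar counterpart, the super-twisting algorithm [9].

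Here we give an exact criterion for (2) with $k_4=0$, valid for all positive gains. In an explicit range of gains we identify the worst perturbation, $\dot\rho=L\operatorname{sign}y$, so that one trajectory decides stability. We also obtain an analogue of the Routh–Hurwitz inequality. For $k_4=0$ and $k_3>L$, the proportional gain required is, up to absolute constants,
$$(k_3/k_2)^{4/3}+L\,(k_2/k_3)^{2/3}.$$
For arbitrary $k_4$ we give explicit stabilizing gains, which implies the main theorem of [1]. The observer-based controller of [1] is not considered.

The search for a most destabilizing periodic motion comes from the theory of third-order linear inclusions [10], [11]. The reduction of a planar optimal control problem to periodic trajectories appears in [12]. We also borrow the exchange of crossing trajectories from Aubry–Mather theory, and the sliding method from the theory of maximum principles. The versions needed for our non-Lipschitz system are proved below.

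Section II states the results and Section III proves them. Section IV applies them to published gains, and Section V concludes.

**Notation.** We write $\lceil s\rfloor^\alpha=|s|^\alpha\operatorname{sign}s$ and $s_+=\max(s,0)$. The set-valued sign is $\operatorname{Sign}$, with $\operatorname{Sign}0=[-1,1]$. Unless stated otherwise $k_1,k_2,k_3>0$. Throughout,
$$a=k_3-L,\qquad b=k_3+L .$$

## II. Gain conditions for the Discontinuous Integral Controller

Put $w=z+\rho$, $d=\dot\rho$, $X=(x,y,w)$, and
$$\xi=k_1\lceil x\rfloor^{1/3},\qquad \eta=k_2\lceil y\rfloor^{1/2},\qquad p=w-\xi .$$
The closed loop is the differential inclusion
$$\dot x=y,\qquad \dot y=p-\eta,\qquad \dot w\in-k_3\operatorname{Sign}\big(x+k_4\lceil y\rfloor^{3/2}\big)+d,\qquad |d|\le L .\tag{3}$$
It is odd and homogeneous [13]. With $\Delta_\mu X=(\mu^3x,\mu^2y,\mu w)$ and $\mu>0$, if $X(t)$ is a solution then so are $-X(t)$ and $\Delta_\mu X(t/\mu)$.

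Let $\|X\|=\max(|x|^{1/3},|y|^{1/2},|w|)$. We call (3) *robustly stable* if there is $C$ such that every solution satisfies $\|X(t)\|\le C\|X(0)\|$ for $t\ge0$ and vanishes for $t\ge C\|X(0)\|$. This is global finite-time stability, uniformly in the perturbation.

A *stroke* is a solution on $[t_0,t_1]$ such that $y=0$ at both ends, $y\neq0$ in between, and $x(t_0)x(t_1)<0$. It is *rising* if $y>0$ and *falling* if $y<0$. A *cycle with factor $\lambda$* is a rising stroke followed by a falling one, with final state $\Delta_\lambda X(t_0)$.

**Theorem 1.** *Let $k_4=0$. System (3) is robustly stable if and only if $k_3>L$ and there is no cycle with factor $\lambda\ge1$ in which $d$ takes only the values $\pm L$ and switches at most once inside each stroke.*

After normalizing $x(t_0)=-1$, such a cycle is determined by two signs and three real numbers: the initial acceleration and the two switching times. The criterion is therefore finite-dimensional.

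Often one trajectory is enough. Let $k_4=0$, $k_3>L$ and $A\ge0$. The *test trajectory* is the solution of (3) with
$$d\equiv L,\qquad X(0)=(-1,\,0,\,A-k_1),$$
so that $\dot y(0)=A$. Let $\Gamma(k_1,A)$ be the value of $x$ at the first positive zero of $y$, and put $\Gamma_0=\Gamma(k_1,0)$. Section III-B shows that these are well defined.

**Theorem 2.** *Let $k_4=0$ and $k_3>L$. The inequality $\Gamma_0<1$ is necessary for robust stability, and it is preserved when $k_1$ increases or $L$ decreases. If*
$$k_1\le0.3\,k_2^{4/3},\qquad b\le0.08\,k_2^2,\tag{4}$$
*then (3) is robustly stable if and only if $\Gamma_0<1$.*

The next two theorems require no integration.

**Theorem 3.** *Let $k_3>L$. System (3) is robustly stable in each of the following cases.*

*(a) $k_4\in\mathbb R$, $k_2\ge50\,b\,|k_4|$, and*
$$k_1\ge4\,(b\,k_2^2)^{1/3}+80\,(b/k_2)^{4/3}.\tag{5}$$

*(b) $k_4=0$, (4) holds, and*
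$$k_1>\frac54\,k_2^{2/3}\left[\Big(\frac{3b}{1-10b/k_2^2}\Big)^{1/3}-(3a)^{1/3}\right].\tag{6}$$

Part (a) provides gains for every $L$, every $k_4$ and every $k_3>L$.

**Theorem 4.** *Let $k_4=0$. If (3) is robustly stable, then*
$$k_1^3>5L^2,\qquad k_1>L\Big(\frac{k_2}{3b}\Big)^{2/3},\qquad k_1>\frac12\Big(\frac b{k_2}\Big)^{4/3}.\tag{7}$$

The first bound holds however $k_2$ and $k_3$ are tuned. The second shows that, for $L>0$, too large a derivative gain destroys stability.

**Corollary 5.** *Let $k_4=0$, $k_3>L$ and $K=\max\{(b/k_2)^{4/3},\,L(k_2/b)^{2/3}\}$. System (3) is not robustly stable if $k_1\le0.48K$. It is robustly stable if $k_1\ge C_0K$, where $C_0=15$ if (4) holds, $C_0=92$ if $L\ge k_3/2$, and $C_0=10080$ in general.*

These constants are not optimized, and the last one is crude.

Multiplying $X$ by $c>0$ changes $(k_1,k_2,k_3,k_4,L)$ into $(c^{2/3}k_1,c^{1/2}k_2,ck_3,c^{-1/2}k_4,cL)$. All the statements above are invariant under this change, so **we take $k_2=1$ in the proofs**.

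## III. Analysis of the closed loop system

Integrating (3) gives $\|X(t)\|\le C(\|X(0)\|+t)$. The right-hand side is upper semicontinuous with compact convex values. Hence solutions with bounded initial states have locally uniformly convergent subsequences, and the limits are solutions [14].

We say that $X\ne0$ and $\Delta_\mu X$ have the same *direction*. Two solutions that pass through the same direction can be joined there after dilating one of them.

**Lemma 6.** *Let $k_4=0$, $a>0$ and $k_1\ge0$.*

1. *Away from the origin, every zero of $x$ is isolated. It is either a crossing ($y\neq0$) or a contact ($y=0$, $\ddot x=w\neq0$, no change of sign).*
2. *If $x$ does not change sign on $[0,T]$ and $X\ne0$ on $[0,T)$, then $T\le C\|X(0)\|$ and $\|X(t)\|\le C\|X(0)\|$ on $[0,T]$. The constant is locally uniform in $k_1$.*
3. *If moreover $T>0$ and $X(T)=\Delta_\mu X(0)$, then $\mu<1$.*

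*Proof.* Item 1 holds because $x$ is $C^2$.

For item 2, take $\|X(0)\|=1$ and $x\ge0$. Then $w\le1-at$, so $\dot y\le-1-\eta$ for $t\ge2/a$. After a further bounded time $y$ stays below $-1/4$, which forces $x<0$ in bounded time. The growth estimate then bounds $\|X\|$.

For item 3, if $\mu\ge1$, joining dilated copies of the solution contradicts item 2. ∎

### A. Proof of Theorem 1

If $L\ge k_3$, then $(1,0,k_1)$ is an equilibrium for $d=k_3$. A cycle with $\lambda\ge1$, continued by dilation, does not converge. This proves necessity.

Conversely, suppose that $a>0$ and that (3) is not robustly stable. We construct the cycle in three steps.

If for some $T$ every solution starting with norm $1$ reached norm $1/2$ within time $T$, homogeneity and the growth estimate would give robust stability. By compactness, there is therefore a solution with $\|X(t)\|\ge1/2$ for all $t\ge0$.

Call the part of a solution between consecutive crossings a *hump*, provided it avoids the origin. A *turn* is a hump with $x\geq0$ followed by one with $x\le0$. By Lemma 6, our solution makes infinitely many consecutive turns.

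**Step 1: a turn that returns to its initial direction.** The directions with $x\ge0$ form a closed disc, and so do those with $x\le0$. The common boundary consists of the directions $(0,0,\pm1)$ and two arcs, $y>0$ and $y<0$. Parametrize each arc by $\vartheta=\arctan(w/\sqrt{|y|})$. Two disjoint paths in a disc from one arc to the other preserve the order of $\vartheta$.

Assign to a turn its initial and final parameters $\vartheta,\vartheta'$ and its growth $G=\log(\|X_{\rm end}\|/\|X_{\rm start}\|)$. Lemma 6 bounds $G$ from above.

If two turns satisfy $\vartheta_1<\vartheta_2$ and $\vartheta_1'>\vartheta_2'$, then their positive humps or their negative humps share a direction. Exchanging the tails there produces turns $\vartheta_1\to\vartheta_2'$ and $\vartheta_2\to\vartheta_1'$ with the same total growth.

Apply such exchanges to the first $n$ turns of our solution. Each exchange increases $\sum\vartheta_i\vartheta_i'$, so the process ends, with the initial and final parameters paired in increasing order. These two lists have $n-1$ entries in common. Therefore
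$$\sum|\vartheta_i-\vartheta_i'|\le\pi,\qquad \sum G_i\ge-C,$$
with $C$ independent of $n$. One of the turns then satisfies
$$G-\sqrt n\,|\vartheta-\vartheta'|\ge-(C+\pi\sqrt n)/n .$$
As $n\to\infty$ we obtain turns with $|\vartheta-\vartheta'|\to0$ and $\liminf G\ge0$.

Normalize their initial norms to $1$. By Lemma 6 their durations and norms are bounded. The norms are also bounded away from zero, because $\|X_{\rm end}\|\le C\|X(t)\|$. A subsequence converges to a nonvanishing solution on $[0,T]$ with $x\ge0$ on $[0,T_1]$, $x\le0$ on $[T_1,T]$, and
$$X(T)=\Delta_\lambda X(0),\qquad\lambda\ge1.\tag{8}$$

Here $T>0$, since otherwise three zeros of $x$ merge and Rolle's theorem gives $X(0)=0$. Item 3 of Lemma 6 gives $0<T_1<T$. Item 1, applied to the continuation by dilation, shows that $0,T_1,T$ are crossings. So the limit is a turn.

By the same compactness argument, some turn satisfying (8) has the largest possible $\lambda$. Fix such a turn.

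**Step 2: the maximal turn gives a cycle.** Neither hump passes twice through the same direction. Otherwise, by item 3 of Lemma 6, deleting the part in between would increase $\lambda$.

Consider the positive hump; the other is symmetric. Where $x>0$, the direction is determined by
$$q=\frac{y}{x^{2/3}},\qquad \omega=-x^{1/3}\dot q=\frac{\Omega}{3x^{4/3}},\qquad\text{where }\ \Omega=2y^2-3x\dot y .$$
We use the following planar fact: two paths across a strip $q_1\le q\le q_2$ must meet if their $\omega$-coordinates are in weakly opposite order on the two sides.

At a zero of $x$ we have $|q|\to\infty$. The ratio $\omega/q^2=\frac23-x\dot y/y^2$ tends to $2/3$ at a crossing and to $1/6$ at a contact. Suppose the hump has a contact. Its part before the first contact and its part after the last one both traverse a wide strip $|q|\le M$, and they do so in opposite order. They would meet, so there is no contact.

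Thus $q$ runs from $+\infty$ to $-\infty$. Suppose that $q(s)<q(s')$ for some $s<s'$. Let $t_1$ minimize $q$ up to time $s'$, and let $t_2$ maximize $q$ after $t_1$. Then $t_1<t_2$, $q(t_1)<q(t_2)$, and $\omega(t_1)=\omega(t_2)=0$.

Let $t_0$ be the last time before $t_1$ with $q=q(t_2)$, and let $t_3$ be the first time after $t_2$ with $q=q(t_1)$. Then $\omega(t_0)\ge0$ and $\omega(t_3)\ge0$. The paths on $[t_0,t_1]$ and $[t_2,t_3]$ must meet, which is again impossible.

So $q$ is nonincreasing. It is not constant on any interval, since the direction would then be constant. Consequently $y$ vanishes exactly once in each hump, and
$$\Omega\ge0.\tag{9}$$
Continuing the turn by dilation and cutting it at the zeros of $y$ gives a cycle with factor $\lambda$. Every cycle similarly gives a turn with the same factor, so no cycle has a larger one.

**Step 3: the perturbation.** For $L=0$ there is nothing more to prove. Let $L>0$ and, by symmetry, consider the rising stroke. On a compact interval $[x_0,x_1]$ in its interior, use $x$ as the independent variable. Then $Z=(y,w)$ satisfies
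$$Z'=F(x,Z,d)=\frac1y\big(w-\xi-\sqrt y,\ \ d-k_3\operatorname{sign}x\big),\qquad y>0.\tag{10}$$
This system is smooth in $(Z,d)$ and piecewise continuous in $x$. We recall the maximum principle for it.

**Lemma 7** ([15, Ch. 5]). *If $Z(x_1)$ lies on the boundary of the set reachable from $Z(x_0)$, there is a nowhere vanishing solution of $\psi'=-\psi\,\partial_ZF$ such that $d(x)$ maximizes $\psi\cdot F$ over $[-L,L]$ for almost every $x$.*

The dilated strokes are $Z_\mu(x)=(\mu^2y(x/\mu^3),\mu w(x/\mu^3))$. If $Z(x_1)$ were an interior point, we could reach $Z_\mu(x_1)$ for some $\mu>1$ and then follow the dilated cycle. This would give the factor $\mu\lambda>\lambda$.

So Lemma 7 applies, and it gives
$$d=L\operatorname{sign}\psi_2,\qquad \psi_2'=-\psi_1/y .$$
The zeros of $\psi_2$ are therefore simple and finite in number, and $\psi_1$ has opposite signs at consecutive zeros.

Where $d$ is constant and $x\ne0$, the vector
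$$\zeta=\partial_\mu Z_\mu|_{\mu=1}=(\Omega/y,\ w-3xw')$$
solves the variational equation of (10), so $\psi\cdot\zeta$ is locally constant. This product is continuous at $x=0$. It is also continuous at the switches, where only $\zeta_2$ jumps and $\psi_2=0$. Hence $\psi_1\Omega/y$ has the same value at all switches.

Suppose there are two consecutive switches. By (9) and the change of sign of $\psi_1$, we have $\Omega=0$ at both. Thus both are minima of $\Omega$, and $3x\dot y=2y^2>0$ there. Now
$$\dot\Omega=y\dot y+3x(\dot\xi+\dot\eta-\dot w).$$
If $x>0$ at such a point, the left derivative of $\Omega$ is positive, which is impossible at a minimum. If $x<0$, the jump of $\dot\Omega$ is $3|x|$ times the jump of $d$, so $d$ must jump upwards. But two consecutive switches cannot both be upwards.

Since $[x_0,x_1]$ was arbitrary, the stroke has at most one switch. ∎

### B. Proof of Theorem 2

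On the test trajectory $p(0)=A\ge0$ and $\dot p(0)=b>0$, so $y>0$ for small $t>0$. By Lemma 6, $y$ returns to zero in finite time.

The trajectory is unique up to that time. For $x\neq0$, the only term that is not locally Lipschitz is $-\eta$, and it is decreasing in $y$. Near a crossing one uses (10). These statements also hold for $k_1=0$.

**Lemma 8.** *Let $k_4=0$ and $a>0$. Suppose a rising stroke of (3) goes from $x=-1$ to $x=r>0$ with initial acceleration $A$. If $\bar A\ge A$ and $0\le\bar k_1\le k_1$, then $\Gamma(\bar k_1,\bar A)\ge r$.*

*Proof.* Bars refer to the test trajectory. Suppose $\bar r=\Gamma(\bar k_1,\bar A)<r$. As functions of $x$,
$$yy'=p-\sqrt y,\qquad p'\le-\bar\xi'+(L-k_3\operatorname{sign}x)/y.\tag{11}$$
The test trajectory and its dilations satisfy (11) with equality.

For $0<\mu\le1$, let $\bar y_\mu$ be the dilated velocity, defined on $I_\mu=[-\mu^3,\mu^3\bar r]$. We claim that $\bar y_\mu\le y$ on $I_\mu$ excludes equality at an interior point $x_0$.

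Indeed, at such a point tangency gives $p=\bar p_\mu$. To the right of $x_0$, (11) then gives locally
$$e'\le Ce+C\int_{x_0}^xe,\qquad e=y-\bar y_\mu\ge0 .$$
By Gronwall's inequality $e=0$ up to the right end of $I_\mu$. There $\bar y_\mu=0<y$, a contradiction.

For $\mu<1$ we have $I_\mu\subset(-1,r)$, and $\bar y_\mu<y$ for small $\mu$. By the claim, this inequality persists for all $\mu<1$. Hence $\bar y\le y$ on $I_1$.

For $x<\min(0,\bar r)$, (11) now gives $p\le\bar p$, and therefore
$$\tfrac12y^2=\int_{-1}^x(p-\sqrt y)\le\int_{-1}^x(\bar p-\sqrt{\bar y})=\tfrac12\bar y^2 .$$
This contradicts the claim for $\mu=1$. ∎

Lemma 8 gives the monotonicity in $k_1$ and $L$ stated in the theorem. It also gives necessity. If $\Gamma_0\ge1$, then $\Gamma(k_1,A)\ge1$ for all $A\ge0$. Joining dilated and reflected test strokes, that is, applying $d=L\operatorname{sign}y$, produces infinitely many strokes of nondecreasing amplitude.

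Sufficiency rests on the fact that, under (4), all rising strokes end in the same direction.

**Lemma 9.** *Let $k_4=0$, $a>0$, $0<k_1\le0.3$ and $b\le0.08$. On every rising stroke, $p>0$ from the crossing until just before the end, and $\dot y=p=0$ at the end.*

*Proof.* Let $h=0.56$ and $B_1=w^3-\xi^3-h^3\eta^3$. Initially $p=\dot y\ge0$, so $B_1\ge0$.

For $p\ge0$ we have $p^3\le4(w^3-\xi^3)$. Thus $B_1\le0$ implies $p\le4^{1/3}h\eta\le0.89\eta$. While $x<0$ we have $\dot w\ge0$, so $B_1\le0$ implies
$$\dot B_1\ge-k_1^3y+\tfrac32h^3\eta(\eta-p)\ge(0.0289-0.027)\,y\ge0 .$$
Therefore $B_1\ge0$ at the crossing, that is, $w\ge h\eta$.

This inequality persists for $x>0$. Indeed, when $w=h\eta$,
$$\dot w-h\dot\eta\ge-b+\tfrac12h(1-h)>0 .$$

For $x\ge0$ put
$$H=(\xi^3+1.2\,k_1^3\eta^3)^{1/3},\qquad B_2=w-0.2\,\eta-H .$$
At the crossing $H\le0.32\eta$, so $B_2>0$.

Suppose $B_2$ first vanishes before the end of the stroke. By dilation take $\eta=1$ there. Then $H\ge0.36$. Put $\delta=H-\xi>0$. Since $1.2k_1^3\le0.0324$, we have $\xi\ge\frac23H$, and
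$$1.2\,k_1^3=\delta\,(H^2+H\xi+\xi^2)\ge\tfrac{19}9\,\delta H^2 .$$
It follows that $\delta\le0.12$ and $k_1^3/(3H^2)\ge\delta/2$.

With $m=-\dot y=0.8-\delta\ge0.68$, we obtain
$$\dot B_2\ge-b+\frac m{10}+\frac{k_1^3}{3H^2}(1.8m-1)\ge-0.1\,\delta+0.112\,\delta>0,$$
a contradiction.

Hence $B_2>0$, and so $p>0$, before the end. At the end $p=\dot y\le0$, so $p=0$. ∎

Assume (4) and $\Gamma_0<1$. By Lemma 9 and symmetry, both strokes of any cycle end with zero acceleration, and so both start with zero acceleration. By Lemma 8 each multiplies $|x|$ by at most $\Gamma_0$. Thus every cycle has $\lambda<1$, and Theorem 1 gives robust stability. ∎

### C. Proof of Theorem 3

**Part (a).** As in [1], we use a homogeneous Lyapunov function with a cross term. Its main part is the energy
$$V_0=\tfrac12y^2+k_1^{-3}\big(\tfrac34\xi^4-w\xi^3+\tfrac12w^4\big),\qquad \dot V_0=-|\eta|^3-k_1^{-3}(\xi^3-2w^3)\,\dot w .$$

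Define
$$P=\operatorname{sign}(p)\min\{|w^3-\xi^3|^{1/3},\ 2|p|\}.$$
The second entry of the minimum is active in the sector $7w^2-17w\xi+7\xi^2\le0$, where $w\xi\ge0$ and $|p|\le0.91|\xi|$. Outside this sector $|w^3-\xi^3|\ge0.85|w|^3$. Differentiating each branch shows that $P^3$ is locally Lipschitz in $(x,w)$, with
$$|\partial_xP^3|\le7k_1^3,\qquad|\partial_wP^3|\le6P^2.\tag{12}$$

For $\xi\ge0$ we also have
$$-2|P|^3-4\xi^3\ \le\ \xi^3-2w^3\ \le\ 2|P|^3-\tfrac1{12}\xi^3.\tag{13}$$
On the first branch this follows from $\xi^3-2w^3=-2P^3-\xi^3$. On the second branch $w\geq0$, and (13) reads
$$w^3\le8|p|^3+\tfrac52\xi^3,\qquad \tfrac{13}{12}\xi^3\le16|p|^3+2w^3 .$$
Both follow from Hölder's inequality $(s+t)^3\le\alpha s^3+\beta t^3$, valid for $s,t\ge0$ when $\alpha^{-1/2}+\beta^{-1/2}\le1$.

Let $\gamma=2b^{1/3}/k_1$ and $\varphi=\gamma P$. Condition (5) says that $1/(2\gamma)\ge1+20b$. In particular $\gamma\le1/2$.

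If $|x|>|k_4||\eta|^3$, then $-\dot w\operatorname{sign}x\in[a,b]$, and we use the upper bound in (13). Otherwise $|\dot w|\le b$ and $5b|x|\le0.1|\eta|^3$, and we use both bounds. In either case, by symmetry in the sign of $x$,
$$\dot V_0\le-0.9|\eta|^3+0.25|\varphi|^3-\tfrac a{12}|x|.\tag{14}$$

Take $V=V_0+\Theta$, where
$$\Theta=-\varepsilon\operatorname{sign}(\varphi)\int_0^y(\varphi^2-|s|)_+\,ds,\qquad\varepsilon=0.015/b .$$
We have
$$|\Theta|\le\tfrac12\varepsilon\varphi^4\le0.03\,k_1^{-3}P^4\le0.04\,k_1^{-3}(\xi^4+w^4).$$
Young's inequality gives $|w\xi^3|\le0.675\,\xi^4+0.343\,w^4$, so $V$ is positive definite.

The function $\Theta$ is $C^1$ in $(y,\varphi^3)$, so $V$ is locally Lipschitz. Since $|p|\ge|\varphi|/(2\gamma)\ge(1+20b)|\varphi|$,
$$\dot y\,\partial_y\Theta\le-\varepsilon(\varphi^2-\eta^2)_+(|p|-|\eta|)\le-0.3\,|\varphi|(\varphi^2-\eta^2).$$

By (12), $|\frac d{dt}\varphi^3|\le b(56\eta^2+3\varphi^2)$ almost everywhere. Also
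$$|\partial\Theta/\partial(\varphi^3)|=\tfrac23\varepsilon\min(\eta^2,\varphi^2)/|\varphi|,$$
with value zero at $\varphi=0$. The product of these two quantities is at most $0.56|\eta|^3+0.03|\varphi|\eta^2$.

Adding these estimates to (14) gives
$$\dot V\le-\big(0.34|\eta|^3-0.33|\varphi|\eta^2+0.05|\varphi|^3\big)-\tfrac a{12}|x| .$$
By the arithmetic-geometric mean inequality, $0.34|\eta|^3+0.05|\varphi|^3\ge0.339|\varphi|\eta^2$. The right-hand side is therefore negative definite in $X$.

It is continuous and homogeneous of degree $3$, while $V$ has degree $4$. Thus $\dot V\le-cV^{3/4}$ for some $c>0$, which gives robust stability.

**Part (b).** By Theorem 2 it suffices to show $\Gamma_0<1$. We may assume that the test trajectory with $A=0$ crosses $x=0$.

While $x<0$, put $R=\max(p,\eta)$ and $\Psi=\frac13R^3-2bRy$. Where $p>\eta$, the bound $\dot p\le b$ gives
$$\dot\Psi=(p^2-2by)\dot p-2bp(p-\eta)\le b(2p\eta-p^2)\le by .$$
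Where $p\le\eta$, we have $\Psi=(\frac13-2b)\eta^3$ and $\dot y\le0$, so $\dot\Psi\le0$ almost everywhere.

Since $\Psi(0)=0$, we get $\Psi\le b$ at the crossing. The value $N$ of $R$ there satisfies
$$N^3\le\frac{3b}{1-6b}.$$

After the crossing, $p\le w\le N$, and hence $\eta\le N$. Also $p>0$ by Lemma 9. Let $t_1$ be the end of the stroke, and set
$$r(t)=\int_t^{t_1}p^2\,ds,\qquad D=\Gamma_0-\tfrac43N^3 .$$
From $\frac d{dt}(x+\frac43\eta^3)=2p\eta-\eta^2\le p^2$ we obtain $x+r\ge D$.

Suppose $D>0$. Then $r\ge D$ at the crossing. While $0<r\le D$, the arithmetic-geometric mean inequality gives
$$-\frac d{dt}\big(r^{2/3}w\big)=\tfrac23r^{-1/3}p^2(p+\xi)+ar^{2/3}\ge p^2\Big[(3a)^{1/3}+\tfrac23k_1\Big(\frac{D-r}r\Big)^{1/3}\Big].$$
Integrate from $r=D$ to $r=0$, using
$$\frac23\int_0^1\Big(\frac{1-s}s\Big)^{1/3}ds=\frac{4\pi}{9\sqrt3}>0.8 .$$
This gives $D^{2/3}N\ge SD$, where $S=(3a)^{1/3}+0.8k_1$.

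Whatever the sign of $D$, we conclude that
$$\Gamma_0\le\frac{3b}{1-6b}\Big(\frac43+\frac1{S^3}\Big).$$
This is less than $1$ when $S^3>3b/(1-10b)$, which is (6). ∎

### D. Proof of Theorem 4

By Theorem 1, $a>0$. We lower the proportional gain until a periodic solution appears, and then estimate the gain of that solution.

Along any test trajectory,
$$\frac d{dt}\Big(k_3|x|+y\dot y+\tfrac13y^{3/2}\Big)=\dot y^2+Ly-y\dot\xi.\tag{15}$$
For zero proportional gain this gives $|\Gamma(0,A)|>1$. Since $\Gamma>-1$, we have $\Gamma(0,A)>1$.

We recall a continuation theorem.

**Lemma 10** (Browder [16]). *If $f:[0,k_1]\times[0,M]\to[0,M]$ is continuous, then $\{(k,A):f(k,A)=A\}$ has a connected subset that meets both $k=0$ and $k=k_1$.*

**Lemma 11.** *If $k_4=0$ and (3) is robustly stable, then for some proportional gain $k\in(0,k_1)$ there is a test stroke from $x=-1$ to $x=1$ whose final state is $-X(0)$.*

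*Proof.* We work in $[0,k_1]\times[0,\infty)$. Where $\Gamma(k,A)>0$, let $t_1$ be the end of the test stroke and put
$$\Phi(k,A)=-\dot y(t_1)/\Gamma^{1/3}\ge0 .$$
If $\Phi=A$, the stroke and its reflected dilation form a cycle with factor $\Gamma^{2/3}$.

*Continuity.* At a zero of $y$ with $x>0$ and $p\le0$ we have $\dot p=-a$, so $y$ becomes negative immediately. Near $t=0$ we have $y>0$, locally uniformly in $(k,A)$, because $\dot p>0$. Uniqueness and compactness give continuous dependence on $(k,A)$. Hence $\{\Gamma>0\}$ is relatively open, and $\Gamma$ and $\Phi$ are continuous on it.

*The set $\mathcal F=\{\Gamma\ge1\}$ is closed.* Let points of $\mathcal F$ converge to $(k,A)$. By Lemma 6, a subsequence of their strokes converges to a nonvanishing solution with $d=L$ and $y\ge0$, ending at $x\ge1$ with $y=0$. This solution has a crossing. By the previous paragraph, $y>0$ from the crossing until the end.

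Let $t_*$ be the last zero of $y$ before the crossing. If $t_*>0$, then $\dot y(t_*)=0$, and the remainder is a dilated test stroke with zero initial acceleration. So $\Gamma(k,0)>0$, and Lemma 8 gives $\Gamma(k,A)>0$. This contradicts $y(t_*)=0$. Hence $t_*=0$ and $(k,A)\in\mathcal F$.

*The function $\Phi$ is bounded on $\mathcal F$.* Otherwise, after dilation, there would be strokes from $\mathcal F$ whose final states tend to $(0,0,-1)$. They would have $\dot y\le-1/2$ on a final time interval of fixed length, and so would cover a fixed distance in $x$. But $\Gamma\ge1$ means that this distance is at most twice the final value of $x$, which tends to zero.

Let $M$ bound $\Phi$ on $\mathcal F$. By Tietze's theorem, extend $\Phi|_{\mathcal F}$ to a continuous function with values in $[0,M]$, and take the connected set given by Lemma 10.

Its points with $k=0$ lie in the open set $\{\Gamma>1\}$. Its points with $k=k_1$ lie outside the closed set $\mathcal F$, by robust stability. So it contains a point with $\Gamma=1$ and $\Phi=A$, and there $0<k<k_1$. ∎

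On the stroke of Lemma 11, put $Q=\int\dot y^2dt$ and regard $g=y^{3/2}$ as a function of $x$. Then $g(\pm1)=0$, and $\nu^2:=\int_{-1}^1(g')^2dx=\frac94Q$. Integrating (15) gives
$$Q+2L=k\int_{-1}^1y\;d\lceil x\rfloor^{1/3}.\tag{16}$$

*First bound.* Integration by parts and the Cauchy–Schwarz inequality give $\int g\,d\lceil x\rfloor^{1/3}\le\sqrt{6/5}\,\nu$. The measure $d\lceil x\rfloor^{1/3}$ has mass $2$. By Jensen's inequality, the integral in (16) is at most $2(0.3\,\nu^2)^{1/3}=(5.4\,Q)^{1/3}$. Therefore
$$k^3\ge\frac{(Q+2L)^3}{5.4\,Q}\ge\frac{27\,QL^2}{5.4\,Q}=5L^2.\tag{17}$$

*Second bound.* Let $Y=\max y$. Integrating (15) up to the time of this maximum, where $\dot y=0$, gives
$$k_3|x|+\tfrac13Y^{3/2}\le k_3+Q+L(1+x).$$
Hence $Y^{3/2}\le3(b+Q)$. By (16), and since $2L\le b$,
$$k\ge\frac{Q+2L}{2Y}\ge\frac{Q+2L}{Q+b}\cdot\frac{(Q+b)^{1/3}}{2\cdot3^{2/3}}\ge\frac L{(3b)^{2/3}} .$$

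*Third bound.* Every solution of (3) with $(k_3,L)$ replaced by $(b,0)$ also solves the original inclusion. That system is therefore robustly stable, and we now apply Lemma 11 to it.

The function $E=\frac12y^2+\frac34\xi x-wx$ is even in $X$ and satisfies $\dot E=b|x|-y^{3/2}$. Thus
$$b\int_{-1}^1|x|\,g^{-2/3}dx=\int_{-1}^1g^{1/3}dx .$$
Integration by parts gives $\int|x|g\,dx\le\nu/\sqrt{10}$ and $\frac12\int g\,dx\le\nu/\sqrt6$. Jensen's inequality for the probability measures $|x|\,dx$ and $dx/2$ then yields
$$b\le2\,(\nu/\sqrt6)^{1/3}(\nu/\sqrt{10})^{2/3}<0.69\,\nu .$$
So $Q>0.9\,b^2$. The first inequality in (17), with $L=0$, gives $k^3\ge Q^2/5.4>b^4/8$.

In each case $k<k_1$, which proves (7). ∎

### E. Proof of Corollary 5

The negative statement follows from (7), since $3^{-2/3}>0.48$.

Suppose (4) holds and $k_1\ge15K$. Then $b^{4/3}\le0.02$, so $b<0.06$, and convexity gives $(1-10b)^{-1/3}\le1+6b$. Also $(a/b)^{1/3}\ge a/b=1-2L/b$. The right-hand side of (6) is therefore at most
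$$\tfrac54\,3^{1/3}\big(6b^{4/3}+2Lb^{-2/3}\big)<15K .$$

If $L\ge k_3/2$, then $b^{1/3}\le3K$, so the right-hand side of (5) is at most $92K$.

In general, if $b\ge1/2500$, the right-hand side of (5) is at most $10080K$. If $b<1/2500$, it is less than $0.3$. In that case either (5) holds, or (4) holds and the case $C_0=15$ applies. ∎

## IV. Example

We take $k_4=0$ and return to general $k_2$. The table lists three published gain sets, with rounded ratios.

| Source | $(k_1,k_2,k_3)$ | $k_1/k_2^{4/3}$ | $2k_3/k_2^2$ |
|---|---|---|---|
| [1] | $(2,\ 5,\ 0.5)$ | $0.234$ | $0.040$ |
| [6] | $(2.7,\ 5.345,\ 1.1)$ | $0.289$ | $0.077$ |
| [8] | $(5,\ 10,\ 2)$ | $0.232$ | $0.040$ |

Each satisfies (4) for every $L<k_3$. By Theorem 2, the Lipschitz constants that each design tolerates are exactly those $L<k_3$ for which $\Gamma_0<1$. They form an interval, whose endpoint can be located by bisection with one trajectory per step.

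Now fix $k_3=0.5$ and $L=0.4$, the values used in [1].

- With $k_1=2$, Theorem 4 excludes robust stability both for $k_2\le0.3$ and for $k_2\ge31$.
- With $k_1\le0.92$, it excludes robust stability for every $k_2$.
- With $k_2=8$, the right-hand side of (6) is below $3.98$, so every $k_1\in[4,\,4.8]$ is stabilizing.

## V. Conclusion

For the discontinuous integral controller with $k_4=0$, robust finite-time stability is decided by the condition $k_3>L$ and a finite-dimensional family of bang-bang cycles. In the range (4), a single trajectory replaces that family. The closed-form bounds locate the required proportional gain within an absolute factor, and they show that for $L>0$ the derivative gain can be too large as well as too small. For $k_4\ne0$ we have obtained only a sufficient condition. Exact criteria for that case and for output feedback are left open.
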